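# Denoising Curves Determine the Bayes-Optimal Error of Blind Inverse Problems with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play (PnP) methods for blind inverse problems describe the unknown image and the unknown operator through denoisers. We show that the error curves of these denoisers determine the best achievable accuracy, in the high-dimensional limit, for Gaussian designs with additive Gaussian noise. This class includes linearly parameterized Gaussian operators and blind deconvolution with Gaussian subspaces. The priors can be arbitrary distributions of bounded energy. Whenever their energies and denoising curves converge in law, which always holds along a subsequence, the mutual information is given by a finite-dimensional minimization. The minimizer gives the minimum mean squared error (MMSE) for almost every strength of an additional noisy pre-estimate. For linearly parameterized Gaussian operators and independent priors with deterministic limiting curves, we obtain the error of the image–operator product without a pre-estimate, and quantify the loss relative to an oracle that knows the operator. The results are information-theoretic and do not assert that a particular algorithm attains these limits.

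## 1 Introduction

In a *blind* inverse problem, an image must be estimated together with the operator that measured it. Gan et al. [1] proposed the block-coordinate plug-and-play (BC-PnP) method for this task. It assigns an MMSE denoiser to each group of unknowns. They proved convergence to stationarity for an implicit objective, and observed accuracy close to that of an oracle that knows the operator.

Their work raises two statistical questions. What is the smallest error allowed by the priors that the denoisers represent? How much larger is it than the error of the oracle? Stationarity answers neither. Existing exact predictions for blind problems rely on the replica method and on priors with independent entries [8], whereas denoisers are used precisely because images and operators have dependent entries.

This paper answers both questions asymptotically for Gaussian designs. Once the energy of the unknowns is given, the only relevant property of a prior is how well its samples can be denoised at each noise level. We assume no separability, log-concavity, or concentration of the prior, and no Lipschitz bound on its denoiser. The proofs are in the supplementary material.

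## 2 Background

**Blind inverse problems.** Recovery guarantees under subspace models give sufficient sample sizes up to constants and logarithms [5], and dimension counting gives identifiability [6]. For linearly parameterized operators, Parker and Schniter [7] derived a message-passing algorithm. Schülke, Schniter, and Zdeborová [8] predicted the Bayes-optimal error for i.i.d. priors by the non-rigorous replica method.

**PnP.** PnP [2] replaces an explicit prior by a denoiser. Recovery bounds are available when the operator is known [3, 4]. In that setting, denoising curves also predict the error of message passing [9].

**Exact Bayes limits.** The replica predictions for linear measurements [10] were proved for i.i.d. priors [11]. They were extended to nonlinear outputs [12], multi-index models [13], and random generative networks [14]. Xu et al. [15] treat structured matrix priors when the sample size is proportional to the number of matrix entries. Blind problems call for far fewer samples, proportional to the *sum* of the dimensions of the two factors. Fully observed noisy products are treated in [17] and, very generally, by Chen, Mourrat, and Xia [16], who assume concentration and a continuously differentiable limit for the denoising problem.

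Our proof follows the Hamilton–Jacobi approach of Mourrat [18]. Monotonicity of the gradient was used to identify the solution in [14]. We add measurements one at a time as in [11], and use a Gaussian side channel to concentrate overlaps as in [19]. The resulting formula is of Hopf type [20].

**Our contributions.** ***(1)*** We prove a formula for the mutual information and the MMSE of multi-block problems with Gaussian designs and arbitrary bounded priors. A conditioning argument removes concentration assumptions. A Jensen inequality for monotone maps, in the spirit of [21], removes smoothness assumptions on the limit. ***(2)*** For deterministic limiting curves, a smooth measurement term, and a unique minimizer, we compare the blind problem with a denoising problem for every bounded feature of the unknowns, given a weak pre-estimate of that feature. ***(3)*** For linearly parameterized Gaussian operators and independent priors with deterministic limiting curves, we determine the loss relative to the oracle. The case of bounded i.i.d. entries establishes the rank-one, Gaussian-noise prediction of [8].

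## 3 Measurement Model and Denoising Profiles

Let $x=(x_1,\dots,x_b)$ have blocks $x_i\in\mathbb R^{n_i\times r_i}$. Usually $r_i=1$, and extra columns represent coils or complex entries. We identify $x$ with the block-diagonal $n\times r$ matrix, where $n=\sum n_i$ and $r=\sum r_i$.

Fix integers $p_1,\dots,p_D\ge1$. A *design* consists of independent standard Gaussian vectors $w_l\in\mathbb R^{n^{p_l}}$. It defines the Gaussian process $F(x)=\big((x^{\otimes p_l})^{\mathsf T}w_l\big)_{l\le D}$, whose covariance is
$$\mathbb E F(x)F(x')^{\mathsf T}=\xi(x^{\mathsf T}x'),\qquad \xi(Q):=\operatorname{diag}\big(Q^{\otimes p_1},\dots,Q^{\otimes p_D}\big).$$
Let $N\to\infty$ be a scale parameter. We observe
$$y_a=\varphi(F_a(x))+e_a\in\mathbb R^d,\qquad e_a\sim\mathcal N(0,\Delta I),\qquad a=1,\dots,m=\lfloor\alpha N\rfloor. \tag{1}$$
The signal, designs, and noises are independent. The designs are known, and all posteriors and mutual informations are conditional on them.

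For an image $v$ and operator parameters $\theta$, the choice $x=(v,\theta)$ includes the following models.

- **Linearly parameterized operators.** With $p_1=2$, one coordinate of $F_a$ is $v^{\mathsf T}W_a\theta$. This gives $y=A(\theta)v+e$, where $A(\theta)=\sum_j\theta_jA_j$ and the $A_j$ are independent standard Gaussian matrices.
- **Blind deconvolution.** With $p_1=1$ and $\varphi$ a product, we get $y=\operatorname{diag}(B\theta)Av+e$. Its complex version is the Fourier form of the model of [5], with both subspaces Gaussian.
- **Multichannel and phaseless variants.** These follow by adding columns or changing $\varphi$.

Let $\mathbb S$ be the space of symmetric block-diagonal matrices with block sizes $r_i$, and let $\mathcal K$ be its positive semidefinite cone. Gradients are taken with respect to $\langle s,M\rangle:=\frac12\operatorname{tr}(sM)$.

We also allow a *pre-estimate*
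$$z_\lambda=\sqrt N\,x\lambda^{1/2}+Z,\qquad\lambda\in\mathcal K, \tag{2}$$
where $Z$ is independent standard Gaussian noise on the diagonal blocks. The value $\lambda=0$ means no pre-estimate. Small values serve to break symmetries such as $(v,\theta)\mapsto(-v,-\theta)$. With $\hat x=\mathbb E[x\mid y,z_\lambda]$, define
$$I_N(\alpha,\lambda)=I(x;y,z_\lambda),\qquad M_N(\alpha,\lambda)=\mathbb E\,(x-\hat x)^{\mathsf T}(x-\hat x).$$
The trace of block $i$ of $M_N$ is the MMSE of $x_i$.

The *denoising profile* of an individual signal is
$$\iota_x(s):=\tfrac1N\,\mathsf{KL}\big(P_{z_s\mid x}\,\|\,P_{z_s}\big),\qquad s\in\mathcal K.$$
For independent vector blocks, it is the area under the error curves of the exact MMSE denoisers $\mathsf D_{i,\sigma}$ considered in [1] (see [23] and Lemma 1):
$$\iota_x(s)=\frac12\sum_{i=1}^b\int_0^{s_i}\mathbb E_Z\big\|x_i-\mathsf D_{i,\sigma}(x_i+\sigma Z_i)\big\|_2^2\,d\tau,\qquad\sigma^2=\frac1{N\tau}.$$

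## 4 Analysis of the Bayes-Optimal Error

We use two assumptions.

**Assumption 1.** *The quantities $b,r_i,p_l,\varphi$, and $\Delta>0$ are fixed. The map $\varphi$ is continuous with polynomial growth. For a fixed $R$, we have $\|x\|_F\le R$ almost surely.*

The dimensions and the prior may depend on $N$ in any way. The blocks may be dependent.

**Assumption 2.** *The pair $(x^{\mathsf T}x,\iota_x)$ converges in law to a possibly random pair $(\rho,\iota)$, with locally uniform convergence as the topology on profiles.*

Profiles are uniformly Lipschitz and vanish at zero. Every sequence satisfying Assumption 1 therefore has a subsequence satisfying Assumption 2.

Let $\mathcal D=\{M\in\mathbb S:0\preceq M\preceq\rho\}$. For $M\in\mathcal D$, define
$$\iota^*(M):=\sup_{s\in\mathcal K}\{\iota(s)-\langle s,M\rangle\},\qquad J(M):=I\big(G';\varphi(G+G')+e\mid G\big).$$
Here $G\sim\mathcal N(0,\xi(\rho-M))$, $G'\sim\mathcal N(0,\xi(\rho)-\xi(\rho-M))$, and $e\sim\mathcal N(0,\Delta I)$ are independent. The first function describes the denoisers, and the second describes a single measurement. The potential is
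$$U_{\alpha,\lambda}(M):=\iota^*(M)+\langle\lambda,M\rangle+\alpha J(M). \tag{3}$$

**Theorem 1.** *Under Assumptions 1–2, for every $\alpha\ge0$ and $\lambda\in\mathcal K$,*
$$\lim_{N\to\infty}\frac{I_N(\alpha,\lambda)}N=\mathbb E\min_{M\in\mathcal D}U_{\alpha,\lambda}(M).$$
*For every $\alpha$ and almost every $\lambda$, the minimizer $M^\star$ is almost surely unique and*
$$\lim_{N\to\infty}M_N(\alpha,\lambda)=\mathbb EM^\star.$$

The expectations are over $(\rho,\iota)$. For a heterogeneous population of images, one minimizes separately for each profile and then averages.

Our second result concerns an arbitrary *feature* $\Gamma_N(x)$, where $\Gamma_N$ is a measurable map into a Euclidean unit ball of any dimension. Let $z'_\tau=\sqrt{N\tau}\,\Gamma_N(x)+Z'$, with independent standard Gaussian $Z'$. Write $\mathsf{Blind}_N(\tau)$ for the MMSE of the feature given $(y,z_\lambda,z'_\tau)$. Write $\mathsf{Den}_N(s,\tau)$ for its MMSE given $(z_s,z'_\tau)$.

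**Theorem 2.** *Suppose Assumptions 1–2 hold with deterministic $(\rho,\iota)$ and $\rho\succ0$. Suppose that $J$ is $C^1$ on $\mathcal D$ and that $U_{\alpha,\lambda}$ has a unique minimizer $M^\star$. Then $M^\star$ is a supergradient of $\iota$ at*
$$s^\star=\lambda+\alpha\nabla J(M^\star).$$
*Moreover, whenever $0\preceq s_-\prec s^\star\prec s_+$, there is $\tau_0>0$ such that, for all $0<\tau<\tau_0$ and every sequence of features,*
$$\mathsf{Den}_N(s_+,3\tau)\le\mathsf{Blind}_N(\tau)+o(1),\qquad \mathsf{Blind}_N(3\tau)\le\mathsf{Den}_N(s_-,\tau)+o(1).$$

In this sense, the blind problem is equivalent to denoising at signal-to-noise ratio $s^\star$.

## 5 Comparison with the Oracle

We now specialize to the linearly parameterized model $y=A(\theta)v+e$.

**Assumption 3.** *The vectors $v$ and $\theta$ are independent, their norms tend to one in probability, and their limiting profiles are deterministic.*

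The two profiles are concave, so $\iota_i(s)=\frac12\int_0^s\mathsf{mmse}_i$ with nonincreasing denoising curves $\mathsf{mmse}_i$. Put $V(M)=1-(1-M_1)(1-M_2)$. At $\lambda=0$, the potential on $[0,1]^2$ is
$$U(M)=\frac12\sum_{i=1}^2\int_0^\infty\big(\mathsf{mmse}_i(s)-M_i\big)_+\,ds+\frac\alpha2\log\Big(1+\frac{V(M)}\Delta\Big). \tag{4}$$
The oracle's potential is $U_{\rm or}(M_1)=\iota_1^*(M_1)+\frac\alpha2\log(1+M_1/\Delta)$. Let
$$V_N=\mathbb E\big\|v\theta^{\mathsf T}-\mathbb E[v\theta^{\mathsf T}\mid y]\big\|_F^2$$
be the error of the product, with no pre-estimate.

**Theorem 3.** *Consider this model under Assumptions 1–3, with $\alpha>0$.*

*(a) Every limit point of $V_N$ lies between the smallest and largest values of $V$ on the minimizers of (4). These values coincide for all but countably many $\alpha$.*

*(b) Suppose $s\,\mathsf{mmse}_i(s)\to d_i<\infty$ as $s\to\infty$. If $\alpha>d_1+d_2$, all minimizers satisfy*
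$$\frac{M_i}\Delta\longrightarrow\frac{d_i}{\alpha-d_1-d_2}\qquad(\Delta\to0).$$
*If $\alpha<d_1+d_2$, their values $V(M)$ stay bounded away from zero. For $\alpha>d_1$, the corresponding ratio for the oracle is $d_1/(\alpha-d_1)$.*

*(c) Suppose $\theta$ is uniform on $\lceil e^{HN}\rceil$ orthonormal vectors, with $H>0$. Set*
$$H_c=\frac\alpha2\log\Big(1+\frac1\Delta\Big)-\min U_{\rm or}.$$
*If $H<H_c$, the minimizers of (4) are exactly the pairs $(M_1,0)$ with $M_1$ minimizing $U_{\rm or}$. If $H>H_c$, then $V_N\to1$.*

By Theorem 1, the individual block errors accumulate at minimizers of (4) when $N\to\infty$ and then $\lambda\to0$ through non-exceptional values. Part (b) thus says that, at low noise, blindness costs the image exactly $d_2N$ measurements to leading order. It is the blind counterpart of the noise sensitivity formula of [22].

In part (c), the operator is one of exponentially many independent Gaussian matrices. Calibration is free when its entropy fits within the channel capacity left unused by the image.

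## 6 Conclusion

For Gaussian designs and bounded priors, energies and denoising curves determine the asymptotic Bayes limit of a blind inverse problem. This gives a benchmark for methods such as BC-PnP in terms of the denoisers they already use. In the setting of Section 5, it also shows how the operator prior controls the gap to the oracle.

## Limitations

The theorems do not cover deterministic convolution or Fourier sampling of the raw image. They concern exact denoisers and give no convergence rate. The errors of individual blocks and features are identified in the presence of a pre-estimate, which can be arbitrarily weak. We do not prove that BC-PnP, or any efficient algorithm, reaches the Bayes limit.

---

# Supplementary Material

Sections A–C prove the theorems. Section D contains the lemmas, and Section E states the background facts (F1)–(F3). Constants $C$ do not depend on $N$, the dimensions, or the prior.

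Let $p$ be the prior and $\mu$ the posterior. The *information density* is
$$L_{m,\lambda}=\log\frac{d\mu}{dp}(x),$$
evaluated at the true signal, so $\mathbb EL_{m,\lambda}=I_N$. Write $J_N(\alpha,\lambda)=\mathbb E[L_{m+1,\lambda}-L_{m,\lambda}]$.

We call a sequence of priors *regular*, with deterministic limit $(\rho,u)$, if $x^{\mathsf T}x\to\rho$ in probability and $L_{\lfloor\alpha N\rfloor,\lambda}/N\to u(\alpha,\lambda)$ in $L^1$ for every $(\alpha,\lambda)$.

## A Proof of Theorem 1

Set $u_x(m/N,\lambda)=\mathbb E[L_{m,\lambda}\mid x]/N$, and interpolate linearly in the first variable. Then $u_x(0,\cdot)=\iota_x$. By Lemma 1, these functions are uniformly Lipschitz and vanish at the origin. Hence $(x^{\mathsf T}x,u_x)$ takes values in a fixed compact metric space. Pass to any subsequence along which it converges in law, say to $(\rho,u)$.

Fix $(\rho^\circ,u^\circ)$ in the support of the limit. By the portmanteau theorem, there are balls around this point, with radii tending slowly to zero, whose preimages $\Omega_N$ satisfy $p(\Omega_N)\ge1/N$ for large $N$. Let $p'=p(\cdot\mid\Omega_N)$, and use primes for the problem with this prior.

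The variance bound of Lemma 1 holds for every signal. Therefore $L/N\to u^\circ$ in $L^2$ when $x\sim p'$. By Bayes' rule,
$$L'=L+\log p(\Omega_N)-\log\mu(\Omega_N).$$
The ratio $\mu(\Omega_N)/p(\Omega_N)$ is the density of the data law under $p'$ relative to the data law under $p$. Its logarithm has nonnegative mean under $p'$. Thus
$$\mathbb E'[-\log\mu(\Omega_N)]\le\log N,\qquad\mathbb E'|L'-L|\le2\log N.$$
The conditioned priors are therefore regular, with limit $(\rho^\circ,u^\circ)$.

Lemmas 2, 3, and 5 now apply at every point of the support. They give, almost surely,
$$u(\alpha,\lambda)=\min_{\mathcal D}U_{\alpha,\lambda}\quad\text{for all }(\alpha,\lambda),\qquad\text{with }\iota=u(0,\cdot). \tag{5}$$
Assumption 2 determines the law of the right side, so the limit does not depend on the subsequence. Taking expectations proves the first assertion.

Each minimizer is a supergradient of the concave function $u(\alpha,\cdot)$. By Fubini's theorem, for almost every $\lambda$ this function is almost surely differentiable at $\lambda$. The minimizer is then unique and equals $\nabla u$. Since $M_N=\nabla I_N/N$ by Lemma 1, facts (F1) and (F3) give $M_N\to\mathbb E\nabla u$. ∎

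If $(\rho,\iota)$ is deterministic, then (5) and Lemma 1 show that the original sequence is regular.

## B Proof of Theorem 2

Let $M$ be any minimizer and put $s=\lambda+\alpha\nabla J(M)$. Since $J$ is nondecreasing, $s\in\mathcal K$. Move from $M$ toward any $M'\in\mathcal D$ and use convexity of $\iota^*$ to get
$$\iota^*(M')+\langle s,M'\rangle\ge\iota^*(M)+\langle s,M\rangle.$$
By (5) at $\alpha=0$, the minimum of the left side is $\iota(s)$. Hence
$$\iota^*(M)=\iota(s)-\langle s,M\rangle, \tag{6}$$
which says that $M$ is a supergradient of $\iota$ at $s$. This step does not use uniqueness.

Now append $\Gamma_N(x)$ as an extra block that $\varphi$ ignores. The ignored coordinates of $G$ and $G'$ are independent of the others, so $J$ is unchanged. It suffices to work along subsequences on which the enlarged problem converges as in Section A. Denote its possibly random limits by $\tilde\iota(s,\tau)$ and $\tilde u(\tau)$, with $(\alpha,\lambda)$ fixed.

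Let $(M,\nu)$ minimize the enlarged potential at level $2\tau$, where $\nu\in[0,1]$ is the coordinate of the new block. Since $\tilde\iota(s,0)=\iota(s)$, we have $\iota^*(M)\le\tilde\iota^*(M,\nu)$. Consequently
$$U_{\alpha,\lambda}(M)\le\tilde u(2\tau)\le\tilde u(0)+\tau=\min U_{\alpha,\lambda}+\tau.$$
Lower semicontinuity and uniqueness force $M$ to be close to $M^\star$ when $\tau$ is small. Thus $s=\lambda+\alpha\nabla J(M)$ lies between $s_-$ and $s_+$ for $\tau<\tau_0$, where $\tau_0$ does not depend on the feature.

By the argument for (6), $(M,\nu)$ is a supergradient of $\tilde\iota$ at $(s,2\tau)$. Each realization of $\tilde\iota$ is a limit of normalized mutual informations, by Section A. Its increments in $\tau$ are therefore nonincreasing in $s$. It follows that
$$\tilde u(2\tau)-\tilde u(\tau)\ge\frac{\tau\nu}2\ge\tilde\iota(s_+,3\tau)-\tilde\iota(s_+,2\tau),$$
$$\tilde u(3\tau)-\tilde u(2\tau)\le\frac{\tau\nu}2\le\tilde\iota(s_-,2\tau)-\tilde\iota(s_-,\tau).$$
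Take expectations. At finite $N$, the derivative in $\tau$ of each normalized information is half the corresponding feature MMSE, which is nonincreasing in $\tau$. Bounding the increments by their endpoint derivatives proves both inequalities. ∎

## C Proof of Theorem 3

Here $J(M)=\frac12\log(1+V(M)/\Delta)$, and the sequence of priors is regular. By compactness and lower semicontinuity, minimizers at converging parameters $(\alpha,\lambda)$ accumulate at minimizers for the limiting parameters.

**(a)** The concave function $u(\cdot,0)$ is differentiable outside a countable set. At a point of differentiability, every minimizer has $J(M)=\partial_\alpha u$, so all have the same $V(M)$. Mutual information is concave in the number of conditionally i.i.d. measurements. Hence $J_N(\alpha,0)\to\partial_\alpha u(\alpha,0)$ at these points.

Let $V_N(\alpha,\lambda)$ be the product error given $(y,z_\lambda)$. Let $P$ and $Q$ be the conditional laws of $y_{m+1}$ given $(y,z_\lambda)$ and given $y$, respectively. Then
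$$\mathbb E\,\mathsf{KL}(P\|Q)=J_N(\alpha,0)-J_N(\alpha,\lambda).$$
Because $W_{m+1}$ is isotropic, the expected squared difference of their means is $V_N(\alpha,0)-V_N(\alpha,\lambda)$. That squared difference is at most $\|P-Q\|_1\int t^2\,d(P+Q)(t)$. Pinsker's inequality, Cauchy–Schwarz, and $\mathbb Ey_{m+1}^4\le C$ give
$$0\le V_N(\alpha,0)-V_N(\alpha,\lambda)\le C\sqrt{J_N(\alpha,0)-J_N(\alpha,\lambda)}. \tag{7}$$

By Lemma 3, any subsequence has a further subsequence along which, for almost every $(\alpha,\lambda)$,
$$J_N\to J(\nabla u),\qquad V_N\to V(\nabla u).$$
The second limit uses $V_N=\mathbb E\|v\|^2\|\theta\|^2-\mathbb E(v^1\cdot v^2)(\theta^1\cdot\theta^2)$, where superscripts denote independent posterior samples.

Let $N\to\infty$ and then $\lambda\to0$ in (7). For almost every $\alpha$, this shows that $V_N(\alpha,0)$ converges to the common value of $V$ on the minimizers. Since $V_N$ is nonincreasing in $\alpha$, approaching any other $\alpha$ from both sides proves (a).

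**(b)** By (6), every minimizer has $M_i$ between the one-sided limits of $\mathsf{mmse}_i$ at
$$s_i=\frac{\alpha(1-M_{3-i})}{\Delta+V},$$
whenever $s_i>0$. If $V\to0$ along a sequence $\Delta\to0$, then $s_i\to\infty$, and hence
$$\frac{M_i}{\Delta+V}\to\frac{d_i}\alpha,\qquad\frac V{\Delta+V}\to\frac{d_1+d_2}\alpha. \tag{8}$$
This is impossible when $\alpha<d_1+d_2$.

When $\alpha>d_1+d_2$, evaluate (4) at $M_i=\mathsf{mmse}_i(1/\Delta)$. Any minimizer must then satisfy
$$\frac\alpha2\log\Big(1+\frac V\Delta\Big)\le\min U\le\Big(\frac{d_1+d_2}2+o(1)\Big)\log\frac1\Delta.$$
Thus $V\to0$, and (8) gives the stated ratios.

The oracle problem is the one-block linear model with noise variance $\Delta/\|\theta\|^2\to\Delta$. By monotonicity in the noise, its error is asymptotically between those at variances $(1\pm\varepsilon)\Delta$. The same arguments, with $V=M_1$ and no second block, give its ratio.

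**(c)** By symmetry, the profile of $\theta$ equals its normalized mutual information. For $s>2H$, the largest correlation with the orthonormal vectors identifies $\theta$ with probability tending to one. Fano's inequality gives $\iota_2(s)=H$ for such $s$. Since $\iota_2(0)=0$ and its slope is at most $1/2$,
$$\iota_2(s)=\min(s/2,H),\qquad\iota_2^*(M_2)=H(1-M_2).$$
The potential is therefore concave in $M_2$. Its minimum on $M_2=0$ is $H+\min U_{\rm or}$, and its minimum on $M_2=1$ is $H_c+\min U_{\rm or}$. When these differ, all minimizers lie on the side with the smaller value. Part (a) completes the proof. ∎

## D Useful technical lemmas

**Lemma 1.** *Under Assumption 1, put $T=(x-\hat x)^{\mathsf T}(x-\hat x)$. For every signal with $\|x\|_F\le R$,*
$$\nabla_\lambda\mathbb E[L_{m,\lambda}\mid x]=N\,\mathbb E[T\mid x],$$
$$\mathbb E[(L_{m+1,\lambda}-L_{m,\lambda})^2\mid x]\le C,\qquad\operatorname{Var}(L_{m,\lambda}\mid x)\le C(m+N\|\lambda\|).$$

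*Proof.* Write
$$L=-\log\int\exp\Big(\sqrt N\operatorname{tr}\big(Z^{\mathsf T}(x'-x)\lambda^{1/2}\big)-N\big\langle\lambda,(x'-x)^{\mathsf T}(x'-x)\big\rangle\Big)\,\tilde p(dx'),$$
where $\tilde p$ is the prior multiplied by the likelihood ratio of the measurements. The covariance of the Gaussian exponent is linear in $\lambda$. In Gaussian integration by parts, its diagonal term cancels the derivative of the quadratic term. What remains is $N$ times the expected posterior average of $(x^1-x)^{\mathsf T}(x^2-x)$, which is $N\,\mathbb E[T\mid x]$.

Let $\chi(t)=\exp(-\|t\|^2/2\Delta)$ and $S=\int\chi\big(y_{m+1}-\varphi(F_{m+1}(x'))\big)\,\mu(dx')$. Bayes' rule and Jensen's inequality give
$$L_{m+1,\lambda}-L_{m,\lambda}=\log\chi(e_{m+1})-\log S,$$
$$0\le-\log S\le\frac1{2\Delta}\int\big\|y_{m+1}-\varphi(F_{m+1}(x'))\big\|^2\,\mu(dx'). \tag{9}$$
The new design is independent of $(x,\mu)$, its covariance is bounded, and $\varphi$ has polynomial growth. This proves the second bound.

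For the variance, apply the Efron–Stein inequality conditionally on $x$. Each measurement contributes at most $C$. The variable $Z$ contributes at most $4R^2N\|\lambda\|$, by the Gaussian Poincaré inequality. ∎

**Lemma 2.** *The function $J$ is continuous and nondecreasing on $\mathcal D$. It is concave on every segment whose endpoints are ordered by $\preceq$.*

*Moreover, suppose independent posterior samples satisfy $(x^1)^{\mathsf T}x^1\to\rho$ and $(x^1)^{\mathsf T}x^2\to\rho-M$ in probability. Then $J_N\to J(M)$.*

*Proof.* Let $Y=\varphi(G+G')+e$ and $S_M=\mathbb E_{G''}\chi(Y-\varphi(G+G''))$, where $G''$ is an independent copy of $G'$. Then
$$J(M)=-d/2-\mathbb E\log S_M.$$

Given the data, the true signal $x^0$ and posterior samples $x^1,\dots,x^j$ are i.i.d. The variable $S$ in (9) has moments
$$\mathbb ES^j=\mathbb E\prod_{l=1}^j\chi\big(\varphi(F(x^0))+e-\varphi(F(x^l))\big).$$
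Conditionally on the samples, this is a bounded continuous function of the Gaussian covariance $\big(\xi((x^k)^{\mathsf T}x^l)\big)_{k,l}$. It therefore converges to $\mathbb ES_M^j$. Since $S\in[0,1]$, it converges in law to $S_M$. The bound (9) makes $\log S$ uniformly integrable, so $J_N\to J(M)$. The same argument proves continuity of $J$.

For $0\preceq Q\preceq\xi(\rho)$, let $\Psi(Q)=I(Y;G)$, where now $G$ and $G'$ have covariances $Q$ and $\xi(\rho)-Q$. Then
$$J(M)=\Psi(\xi(\rho))-\Psi(\xi(\rho-M)).$$
The function $\Psi$ is nondecreasing by data processing. Suppose $B\succeq0$ and $Q+2B\preceq\xi(\rho)$. Split two independent summands $G_1,G_2\sim\mathcal N(0,B)$ from $G'$. Their independence gives
$$\Psi(Q+2B)-\Psi(Q+B)=I(Y;G_2\mid G,G_1)\ge I(Y;G_2\mid G)=\Psi(Q+B)-\Psi(Q).$$
Thus $\Psi$ is midpoint convex on ordered segments.

For $q,a\succeq0$, the polynomial $t\mapsto\xi(q+ta)$ has positive semidefinite coefficients. It is therefore nondecreasing and convex in the matrix order for $t\ge0$. Hence $\Psi\circ\xi$ is nondecreasing and midpoint convex on ordered segments. Continuity completes the proof. ∎

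**Lemma 3.** *For a regular sequence, $u$ is Lipschitz and is concave in $\lambda$. On a set of full measure, $u$ is differentiable, its gradient $\nabla u$ in $\lambda$ belongs to $\mathcal D$ and is nonincreasing in $(\alpha,\lambda)$, and*
$$\partial_\alpha u=J(\nabla u). \tag{10}$$
*Along a subsequence, the overlap conditions of Lemma 2 hold with $M=\nabla u$ for almost every $(\alpha,\lambda)$.*

*Proof.* Lipschitz continuity and concavity follow from Lemma 1 and (F1). At each interior point of differentiability, (F3) gives $M_N\to\nabla u$. We have $0\preceq M_N\preceq\mathbb Ex^{\mathsf T}x$, and additional observations decrease $M_N$. These properties pass to the limit.

*Concentration of the error.* Fix such a point and a direction $a\in\mathcal K$. Add the observation process $t\sqrt N\,xa^{1/2}+B_t$, where $B$ is an independent Brownian motion. By sufficiency, observing it up to time $t$ is equivalent to replacing $\lambda$ by $\lambda+ta$. Write $L_t,T_t,\hat x_t$ for the resulting quantities. By (F2), for fixed $\tau>0$,
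$$\frac{L_\tau-L_0}N=\int_0^\tau\langle a,T_t\rangle\,dt+O_{L^2}(N^{-1/2}). \tag{11}$$
For $t\le\tau$, orthogonality of martingale increments gives
$$\mathbb E\|T_t-T_0\|_F\le4R\,\mathbb E\|\hat x_t-\hat x_0\|_F\le4R\sqrt{\operatorname{tr}\big(M_N(\alpha,\lambda)-M_N(\alpha,\lambda+\tau a)\big)}.$$
By (F3), the right side vanishes when first $N\to\infty$ and then $\tau\to0$.

Divide (11) by $\tau$ and take these limits, using regularity on the left. We obtain $\langle a,T_0\rangle\to\langle a,\nabla u\rangle$ in $L^1$. The cone $\mathcal K$ spans $\mathbb S$, so $T_0\to\nabla u$. Taking conditional expectations given the data yields
$$\hat x^{\mathsf T}\hat x\to\rho-\nabla u\quad\text{in }L^1.$$

*Concentration of the overlap.* Let $\Sigma$ be the posterior covariance of the vectorized signal. By (F1),
$$-\frac d{dt}\operatorname{tr}M_N(\alpha,\lambda+tI)=N\,\mathbb E\|\Sigma\|_F^2.$$
Integrating along these lines shows that $\mathbb E\|\Sigma\|_F^2\to0$ locally in $L^1(d\alpha\,d\lambda)$. Along a subsequence, it converges almost everywhere. In the decomposition
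$$(x^1)^{\mathsf T}x^2-\hat x^{\mathsf T}\hat x=(x^1-\hat x)^{\mathsf T}x^2+\hat x^{\mathsf T}(x^2-\hat x),$$
each entry of each term on the right has conditional second moment at most $R^2\|\Sigma\|_F$. The overlap conditions follow.

*The equation.* Lemma 2 now gives $J_N\to J(\nabla u)$ almost everywhere. The increments $J_N$ are bounded. Summing them and applying bounded convergence gives, for almost every $\lambda$,
$$u(\alpha,\lambda)=u(0,\lambda)+\int_0^\alpha J(\nabla u(t,\lambda))\,dt.$$
This proves (10). ∎

An equation that holds only almost everywhere can have many solutions. The next two lemmas identify the relevant one, although $J$ need not be concave on $\mathcal D$.

**Lemma 4.** *Let $J$ have the properties in Lemma 2. If $M:[0,1]^k\to\mathcal D$ is measurable and nonincreasing on a set of full measure, then $\int J(M)\le J(\int M)$.*

*Proof.* Consider first a finite chain $M_1\succeq M_2\succeq\cdots$, with running averages $\bar M_j$. Since $\bar M_j\succeq M_{j+1}$, concavity on ordered segments gives
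$$(j+1)J(\bar M_{j+1})\ge jJ(\bar M_j)+J(M_{j+1}).$$
Induction proves the inequality for chains.

For a monotone array on a finite grid, average one coordinate at a time. Each averaging preserves monotonicity in the remaining coordinates, so the inequality holds for arrays.

The averages of $M$ over dyadic cubes form monotone arrays and converge to $M$ almost everywhere. Bounded convergence concludes the proof. ∎

**Lemma 5.** *Let $J$ and $u$ have the properties in Lemmas 2 and 3, and put $\iota=u(0,\cdot)$. Then $u(\alpha,\lambda)=\min_{\mathcal D}U_{\alpha,\lambda}$.*

*Proof.* Define
$$\omega(\delta)=\sup\{J(M')-J(M):M,M'\in\mathcal D,\ M'\preceq M+\delta I\}.$$
Compactness, continuity, and monotonicity give $\omega(\delta)\to0$ as $\delta\to0$. Fix $\alpha_0,\varepsilon,\eta>0$, and take $\delta>0$ with $\omega(\delta)<\eta$.

Limits of gradients from the full-measure set of Lemma 3 are supergradients in $\lambda$. In particular, $\iota$ has a supergradient in $\mathcal D$ at every point. Hence
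$$\iota(\lambda)=\min_{M\in\mathcal D}\{\iota^*(M)+\langle\lambda,M\rangle\}. \tag{12}$$

*Upper bound.* Choose a basis $a_1,\dots,a_k$ of $\mathbb S$ contained in $\mathcal K$, and set
$$u_\varepsilon(\alpha,\lambda)=\int_{[0,1]^{k+1}}u\Big(\alpha+\varepsilon t_0,\ \lambda+\varepsilon\sum_lt_la_l\Big)\,dt.$$
This function is $C^1$ and is within $C\varepsilon$ of $u$. Equation (10) and Lemma 4 imply
$$\partial_\alpha u_\varepsilon\le J(\nabla u_\varepsilon). \tag{13}$$

Fix $M\in\mathcal D$ with $\iota^*(M)<\infty$. On $[0,\alpha_0]\times\mathcal K$, maximize
$$u_\varepsilon(\alpha,\lambda)-\langle\lambda,M\rangle-\alpha J(M)-\eta\alpha-\delta\langle I,\lambda\rangle.$$
The maximum is attained, because the expression without its last term is bounded above.

At a maximizer with $\alpha>0$, we would have $\partial_\alpha u_\varepsilon\ge J(M)+\eta$. Varying $\lambda$ in the directions of $\mathcal K$ also gives $\nabla u_\varepsilon\preceq M+\delta I$. Together with (13), this contradicts $\omega(\delta)<\eta$.

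The maximum is thus attained at $\alpha=0$ and is at most $\iota^*(M)+C\varepsilon$. Letting $\delta,\eta,\varepsilon\to0$, in that order, gives $u\le U_{\alpha,\lambda}(M)$.

*Lower bound.* For a probability measure $\pi$ on $\mathcal D$, let $\bar M_\pi$ be its mean. Define
$$w(\alpha,\lambda)=\min_\pi\Big\{\int U_{\alpha,\lambda}\,d\pi+\varepsilon\|\bar M_\pi\|_F^2\Big\}\ \ge\ \min_{\mathcal D}U_{\alpha,\lambda}.$$
Minimizers exist by compactness and lower semicontinuity. By strict convexity of the last term, they share a single mean $\bar M(\alpha,\lambda)$. This mean is continuous in $(\alpha,\lambda)$, since limits of minimizers are minimizers.

Compare a minimizer $\pi$ with the point mass at its mean. Since $\iota^*$ is convex, this gives
$$\int J\,d\pi\le J(\bar M(\alpha,\lambda))\qquad\text{for }\alpha>0. \tag{14}$$

By (12), $u-w\ge-C\varepsilon$ at $\alpha=0$. Both functions are Lipschitz, so
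$$u-w+\eta\alpha+\delta\langle I,\lambda\rangle$$
attains its minimum on $[0,\alpha_0]\times\mathcal K$. Suppose it does so at $(\alpha,\lambda)$ with $\alpha>0$, and write $\bar M=\bar M(\alpha,\lambda)$.

Let $M'$ be any limit of gradients of $u$ at points of the full-measure set approaching $(\alpha,\lambda)$. For $a\in\mathcal K$ and $t>0$,
$$\begin{aligned}
t\langle M',a\rangle&\ge u(\alpha,\lambda+ta)-u(\alpha,\lambda)\\
&\ge w(\alpha,\lambda+ta)-w(\alpha,\lambda)-t\delta\langle I,a\rangle\\
&\ge t\langle\bar M(\alpha,\lambda+ta)-\delta I,a\rangle.
\end{aligned}$$
Letting $t\to0$ gives $M'\succeq\bar M-\delta I$, so $J(M')\ge J(\bar M)-\omega(\delta)$.

Integrate (10) along almost every nearby segment in the $\alpha$ direction and use continuity. This yields
$$u(\alpha,\lambda)-u(\alpha-t,\lambda)\ge t\big(J(\bar M)-\omega(\delta)\big)-o(t).$$
On the other hand, using a minimizer at $(\alpha-t,\lambda)$ and (14),
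$$w(\alpha,\lambda)-w(\alpha-t,\lambda)\le tJ(\bar M)+o(t).$$
Minimality requires the first increment to be at most the second minus $\eta t$. This again contradicts $\omega(\delta)<\eta$.

The minimum is therefore attained at $\alpha=0$ and is at least $-C\varepsilon$. Letting $\delta,\eta,\varepsilon\to0$ proves the lower bound. ∎

## E Background material

In (F1) and (F2), $X$ is a bounded random vector and $Y$ is an arbitrary observation. The Gaussian noises are independent of $(X,Y)$.

**(F1) Gaussian channels [24].** The function $S\mapsto I(X;Y,S^{1/2}X+Z)$ is concave on positive semidefinite matrices. If $\Sigma$ is the posterior covariance at $S+tI$, then $\frac d{dt}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|_F^2$.

**(F2) Pointwise information identity [25].** Suppose $Y$ and the process $tX+B_t$ are observed, where $B$ is a standard Brownian motion. Let $\hat X_t$ be the posterior mean at time $t$. The information density increases over $[0,\tau]$ by
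$$\frac12\int_0^\tau\|X-\hat X_t\|^2\,dt+\int_0^\tau(X-\hat X_t)\cdot dB_t.$$

**(F3) Concave functions.** If concave functions converge locally uniformly, limits of their supergradients at converging points are supergradients of the limit. At an interior point of differentiability, the gradient is the only supergradient.
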